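# The Price of Partial Results in Top-K Selection with Independent Qualities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online top-K algorithm can be interrupted at any time and asked for its current selection. We study what this ability costs, relative to algorithms that are told their comparison budget in advance. A selection is measured by its total quality. The $N$ qualities are independent draws from a continuous distribution with finite mean, $K/N$ is fixed, and $N\to\infty$.

For a truthful crowd, we prove that no online algorithm is optimal at every budget, whatever the distribution and the ratio $K/N\in(0,1)$. For $K=N/2$ and symmetric log-concave qualities, we find the cost exactly. In the Gaussian case, matching the optimal loss at every budget takes $(11\sqrt2-8)/(8\sqrt2-5)\approx1.197$ times as many comparisons. For Gaussian qualities we also determine the optimal loss at every budget and every $K/N$. The lower bounds on the cost persist in the limit as the crowd's accuracy tends to 1.

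**CCS CONCEPTS:** Theory of computation → Sorting and searching.

**KEYWORDS:** top-K selection, Anytime algorithm, Pairwise comparison, Lower bound.

## 1 INTRODUCTION

A committee that selects candidates through pairwise comparisons often cannot tell how many comparisons it will obtain before its time or money runs out. A *fixed-budget* algorithm is told this number and plans for it. An *online* algorithm is not, and must keep a good selection ready at all times.

Liang and de Alfaro [11] proposed the online algorithm BetaTopK. They evaluate it by its *selection loss*, the fraction of the best possible total quality that it fails to collect. They attribute its partial results and its efficiency to a single mechanism. This raises the question of whether an improved online algorithm could be as good, at every moment, as the best algorithm designed for that moment.

Here we show that it cannot, even with a truthful crowd. Early on, comparing two unseen items collects quality faster than comparing one unseen item with a pivot. However, each such comparison delays the time at which the loss vanishes, whatever the algorithm does next. Measuring both effects gives the price of partial results.

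Our contributions are the following. All assume independent qualities from a continuous distribution with finite mean and a fixed ratio $K/N$. All but the last assume a truthful crowd.

- We prove that every online algorithm is slower than the fixed-budget optimum, at some budget, by a constant factor greater than 1 (Theorem 3.5).
- For $K=N/2$ and symmetric log-concave qualities, we find the best factor and an algorithm, PairPivot, that attains it (Theorem 3.6). In this setting $N$ comparisons suffice for vanishing loss, but an algorithm that is optimal after $N/2$ comparisons needs $11N/8$.
- For Gaussian qualities, the distribution used in the experiments of [11], we find the optimal loss for every budget and every $K/N$. Groups of at most three items and a single pivot attain it (Theorem 3.7).
- When answers are flipped independently, the lower bounds on the factor persist as the accuracy tends to 1. For symmetric log-concave qualities and any accuracy above $1/2$, disjoint pairs are optimal for budgets up to $\min(K,N-K)$ (Theorem 3.8).

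## 2 RELATED WORK

Most work on top-K selection counts the comparisons needed to finish. With truthful answers, Floyd and Rivest [8] select exactly with $N+\min(K,N-K)+o(N)$ expected comparisons, and Cunto and Munro [5] proved this optimal. Feige et al. [7] found the order of the cost under noise, and [6] gives a recursive crowdsourcing method. Ren et al. [12] bound the cost under stochastic transitivity. Goldberger and Rudi [9] obtain the optimal constant in latent-utility models as the error probability vanishes. These results do not determine how good a selection can be before the work is finished.

Braverman et al. [3] bound the number of misplaced items, also weighted by distance from the cutoff, in terms of comparisons and rounds. Their bounds leave constant factors open, and our question concerns those factors.

The distinction between fixed-budget and interruptible algorithms, and the ratio used to compare them, go back to Russell and Zilberstein [13], whose doubling construction loses a factor of 4. Zhang et al. [14] recently showed that, when independent binary labels can be inspected directly, one top-K policy is optimal at all budgets. We show that this fails for comparisons. We know of no earlier nontrivial lower bound on this ratio for comparison-based selection.

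We borrow several ideas. Sampled pivots come from [8]. Assigning each item a comparison that places it on its side of the cutoff, and counting the other comparisons as waste, is the method of [2, 5]; an approximate form appears in [3]. The quality lost by selecting within a small group is studied in breeding as a correction to the selection differential [4]. What we add is the exact waste caused by comparing two unseen items, and sharp bounds on the quality that adaptive algorithms can collect.

## 3 THE PRICE OF PARTIAL RESULTS

### 3.1 Definitions and Problem Settings

The qualities $r_1,\dots,r_N$ are independent draws from a continuous distribution $F$ with finite mean. A common shift changes all selections equally, so we take the mean to be 0. We fix a rational $\alpha\in(0,1)$, set $a=\min(\alpha,1-\alpha)$, and let $N\to\infty$ with $K=\alpha N$ an integer. We use the following notation, where $r,r'$ are independent draws from $F$:

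- $\mathrm{val}(U)=\sum_{i\in U}r_i$.
- $H(b)=\int_0^bF^{-1}(1-v)\,dv$: the quality held by the top fraction $b$. This function is concave.
- $g(\theta)=E(r-\theta)^+=\max_b\{H(b)-\theta b\}$, and $g_0=g(0)$.
- $S(n,k)$: the expected sum of the $k$ largest of $n$ draws.
- $\kappa=S(2,1)/g_0=E|r-r'|/E|r|$. Jensen's inequality and the triangle inequality give $1<\kappa<2$.

An algorithm may be adaptive and randomized, and may know $F$, $N$ and $K$. The crowd is truthful until Section 3.7. After $t$ comparisons the algorithm holds a set $U_t$ of $K$ items.

The best set has expected value $NH(\alpha)+o(N)$. Taking the expected numerator and the limiting denominator in the selection loss of [11], we obtain

$$\ell_t=1-\frac{E\,\mathrm{val}(U_t)}{NH(\alpha)}.$$

For an algorithm $A$, let $L_A(c)=\limsup_N\ell_{\lfloor cN\rfloor}$. The optimal fixed-budget loss is $L^*(c)=\inf_AL_A(c)$. We say that $A$ has *slowdown* $\rho\ge1$ if

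$$L_A(\rho c)\le L^*(c)\quad\text{for all }c>0.$$

The *price of partial results* $\rho^*$ is the infimum of the achievable slowdowns.

A *fresh pair* is a comparison between two items that have never been compared with anything. We write $P_t$ for the number of fresh pairs among the first $t$ comparisons. The *history* consists of the algorithm's random bits and the answers received so far.

### 3.2 Foundations

For any random set $J$ of items and any $x>0$,

$$E\sum_{i\in J}|r_i|\le x\,E|J|+N\,E\big[|r|\mathbf 1_{|r|>x}\big].\tag{1}$$

Hence changing an expected $o(N)$ members of a selection changes its loss by $o(1)$. We use this to ignore rounding and to adjust selections to size exactly $K$.

To build a *pivot for the fraction $b$*, sort $\lceil\sqrt N\rceil$ items and take the one with a fraction $b$ of the sample above it. This costs $o(N)$ comparisons. Suppose a new item is selected exactly when it beats the pivot. It is then selected with probability $b+o(1)$ and contributes expected quality $H(b)+o(1)$. Taking $b=\alpha$ shows that $L^*(1)=0$.

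An item is among the best $k$ of $n$ exactly when it beats the $k$-th best of the others. Therefore, for $0<k<n$,

$$S(n,k)=n\,E\,H(Y),\qquad Y\sim\mathrm{Beta}(k,n-k).\tag{2}$$

The *comparison graph* joins two items when they have been compared.

**Lemma 3.1.** *Suppose a component of the comparison graph has $n$ items, of which $k$ are selected. Given the history, their expected total quality is at most $S(n,k)$.*

**Proof.** Fix the random bits. A given history occurs exactly when certain inequalities $r_i>r_j$ hold, each within one component. Distinct components have independent qualities, and the ranking of an independent sample from $F$ is independent of its sorted values. Conditioning on the history thus leaves the distribution of the component's sorted values unchanged. Any $k$ of these values sum to at most the largest $k$. ∎

Let $M$ be the number of components with at least two items, and let $R$ be $N$ minus the total number of components. The first comparison in a component is a fresh pair, so

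$$M\le P_t,\qquad M\le R\le t,\qquad M\le N-R.\tag{3}$$

Since $S(1,k)=0$ and $S(n,k)\le ng_0$, Lemma 3.1 gives

$$E\,\mathrm{val}(U_t)\le g_0\,(t+EP_t).\tag{4}$$

The next lemma sharpens this bound. It uses the fact that a log-concave density has a nondecreasing hazard rate [1].

**Lemma 3.2.** *If $F$ has a symmetric log-concave density $f$, then $S(n,k)\le(n-2+\kappa)g_0$ for all $n\ge2$ and $0\le k\le n$.*

**Proof.** By symmetry, $S(n,k)$ is largest at $k=\lfloor n/2\rfloor$. Put $d_n=ng_0-S(n,\lfloor n/2\rfloor)\ge0$. We must show that $d_n\ge d_2=(2-\kappa)g_0$.

*Odd sizes.* We have $H(v)=H(1-v)$, and the densities $\mathrm{Beta}(k,k+1)$ and $\mathrm{Beta}(k+1,k)$ average to $\mathrm{Beta}(k,k)$. By (2), $d_{2k+1}=\frac{2k+1}{2k}d_{2k}$. It suffices to treat $n=2k$.

*Reduction to the Laplace distribution.* The quantity $d_{2k}$ is the expected total magnitude of the positive values in the lower half and the negative values in the upper half. Let $B_v\sim\mathrm{Bin}(2k,v)$ and $h(v)=E(B_v-k)^+$. Counting these values above each magnitude $x$ gives

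$$d_{2k}=2\int_0^\infty h(1-F(x))\,dx=2\int_0^{1/2}\frac{h(v)}{v^2}\,\psi(v)\,v\,dv,$$

where $\psi(v)=v/f(F^{-1}(1-v))$. The function $\psi$ is a reciprocal hazard rate, and it is nondecreasing in $v$. So is $h(v)/v^2$, because $B_v\le2k$ implies

$$vh'(v)=E[B_v\mathbf 1_{B_v>k}]\ge2h(v).$$

For $k=1$ we have $h(v)=v^2$. Chebyshev's inequality for two nondecreasing functions, under the probability measure $8v\,dv$ on $(0,1/2)$, now gives

$$d_{2k}\ge4\Delta\,d_2,\qquad \Delta=2\int_0^{1/2}\frac{h(v)}v\,dv.$$

Here $\Delta$ is the value of $d_{2k}$ for the density $e^{-|x|}/2$, which has $\psi\equiv1$. It remains to prove $\Delta\ge1/4$.

*The Laplace case.* The magnitudes are standard exponentials, independent of the signs. Let $j=|B_{1/2}-k|$. The misplaced values are the $j$ of smallest magnitude among the $k+j$ values of the majority sign. Summing exponential spacings and applying Cauchy–Schwarz,

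$$\Delta=E\sum_{m=1}^j\frac m{k+m}\ge\frac{A_1^2}{kA_1+A_2},\qquad A_i=E\sum_{m=1}^jm^i.$$

Let $\pi_m=\binom{2k}{k+m}4^{-k}$ and $y_m=(k+m)\pi_m$, so that $y_{m+1}=(k-m)\pi_m$. Then

$$y_m-y_{m+1}=2m\pi_m,\qquad m(m-1)y_m-(m+1)m\,y_{m+1}=2(m^3-km)\pi_m.$$

Summing over $m\ge1$ gives $\nu:=Ej=k\pi_0$ and $Ej^3=k\nu$. Also $Ej^2=k/2$. Hence $A_1=k/4+\nu/2$ and $A_2=k\nu/3+k/4+\nu/6$, so

$$4A_1^2-kA_1-A_2=\frac{(k-1)\nu}6+\nu^2-\frac k4.$$

This is nonnegative by the standard bound $\pi_0\ge1/(2\sqrt k)$. ∎

Summing over components, for symmetric log-concave qualities we obtain

$$E\,\mathrm{val}(U_t)\le g_0\,E\big[R+(\kappa-1)M\big].\tag{5}$$

### 3.3 The PairPivot Algorithm

Algorithm 1 selects $K=N/2$ items. Its parameter $p\in[0,1/2]$ sets the number of fresh pairs.

**Algorithm 1** PairPivot($p$)

```
z ← a pivot for the fraction 1/2
Split the items outside the sample into pN − o(N) pairs, and singles
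// Pairing
for all pairs do
    compare the two members and select the winner
// Screening
for all singles x do
    compare x with z and select x if it wins
// Revision
for all pairs, with winner x and loser y, do
    compare x with z
    if x loses then deselect x
    else compare y with z and select y if it wins

On interruption: return the selected items and half of the
uncompared items, adjusted arbitrarily to size K
```

**Theorem 3.3.** *Let $\alpha=1/2$ and let $F$ have a symmetric log-concave density. The loss of PairPivot($p$) is*

$$L_p(c)=\begin{cases}1-\kappa c&0\le c\le p,\\ 1-c-(\kappa-1)p&p\le c\le1-p,\\ \frac47(2-\kappa)\left(1+\frac34p-c\right)^+&c\ge1-p.\end{cases}$$

*The optimal fixed-budget loss is $L^*(c)=\max\{1-\kappa c,\ (2-\kappa)(1-c),\ 0\}$.*

**Proof.** Here $H(\alpha)=g_0$. Up to $o(1)$ terms, a pairing step costs one comparison and adds expected quality $\kappa g_0$. A screening step costs one comparison and adds $g_0$. A pair's winner beats the pivot with probability $3/4$, so a revision costs $7/4$ comparisons on average. It raises the pair's contribution from $\kappa g_0$ to $2g_0$.

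At each stage, half of the processed items are selected on average. Given the pivot, the pairs and singles are independent. The law of large numbers and (1) therefore give $L_p$.

By (3), $R+(\kappa-1)M$ is at most $\kappa t$, and also at most $(\kappa-1)N+(2-\kappa)t$. With (5), this proves the lower bound on $L^*$. It is attained by $p=1/2$ when $c\le1/2$, by $p=1-c$ when $1/2\le c\le1$, and by $p=0$ when $c\ge1$. ∎

### 3.4 The Cost of a Fresh Pair

PairPivot finishes $3/4$ of a comparison later for each fresh pair. We now show that no other use of the pairs does better.

**Theorem 3.4.** *For every $F$ and $\alpha$ there is a function $\delta$, with $\delta(\epsilon)\to0$ as $\epsilon\to0$, such that every algorithm with $\ell_t\le\epsilon$ satisfies*

$$t\ge N+a(2-a)\,EP_t-\delta(\epsilon)N.$$

**Proof.** Let $\beta=1-\alpha$ and $\theta=F^{-1}(\beta)$. Call an item *misplaced* if it is selected and below $\theta$, or rejected and above $\theta$. Let $W$ count the misplaced items. Since $H(\alpha)=g(\theta)+\alpha\theta$,

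$$NH(\alpha)\,\ell_t=E\sum_{i\text{ misplaced}}|r_i-\theta|.$$

Thus $EW/N\le\Pr(|r-\theta|\le x)+H(\alpha)\epsilon/x$ for every $x>0$. With $x=\sqrt\epsilon$, this bound tends to 0 with $\epsilon$. It therefore suffices to prove, for $0<\eta<a$, that

$$EW\le\eta^2N\quad\Longrightarrow\quad t\ge N+a(2-a)EP_t-8\eta N.\tag{6}$$

We work with the uniform variables $u_i=F(r_i)$. By reversing the order and complementing the selection, we may assume $\alpha\le\beta$. We use the following terms:

- The *band* is the interval $(\beta-\eta,\beta+\eta)$.
- A comparison of $x$ with $w$ *supports* $x$ if $u_x>\beta$ and $\beta-\eta<u_w<u_x$, or if $u_x<\beta$ and $u_x<u_w<\beta+\eta$.
- A comparison is *useful* if it is the first to support some item outside the band. Otherwise it is *wasted*.
- $Z$ counts the items that are in the band or unsupported at time $t$.
- A fresh pair is *intact* until one of its members is compared again. That comparison *breaks* it.

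A comparison supports at most one item outside the band. Hence $t$ equals $N-Z$ plus the number of wasted comparisons.

*Step 1: $EZ\le4\eta N$.* Fix an item $x$, the random bits, and all other qualities. Suppose that $x$ is selected and unsupported for some value $u_x\ge\beta+\eta$. Then no opponent of $x$ lies in $(\beta-\eta,u_x)$. Moving $u_x$ anywhere into $(\beta-\eta,\beta)$ changes no answer, so $x$ is selected and misplaced throughout an interval of length $\eta$. Therefore

$$\Pr(u_x\ge\beta+\eta,\ x\text{ selected and unsupported})\le\eta^{-1}\Pr(u_x<\beta,\ x\text{ selected}).$$

The same argument applies to rejected items below the band. Adding the misplaced items and those in the band gives $EZ\le EW/\eta+EW+2\eta N\le4\eta N$.

*Step 2: forming a pair.* A comparison between items on opposite sides of the band is wasted. Given the history, the two members of a new fresh pair are independent and uniform. Their comparison is thus wasted with probability at least $2(\alpha-\eta)(\beta-\eta)\ge2\alpha\beta-2\eta$.

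*Step 3: breaking one pair.* Given the history, an intact pair consists of the maximum and minimum of two uniforms, independent of all other items. Each member has density at most 2. The winner is below $\beta$ with probability $\beta^2$, and the loser is above $\beta$ with probability $\alpha^2$. So each member lies on each side of $\beta$ with probability at least $\alpha^2$.

Repeating the pair's own comparison is always wasted. Suppose instead that a member $x$ meets an item $w$ outside the pair, and condition also on $u_w$.

- If $w$ is outside the band, then $x$ is on the opposite side of the band with probability at least $\alpha^2-2\eta$.
- If $w$ is in the band, the comparison is wasted whenever $x$ is already supported. The winner is supported if both members exceed $\beta$, which has probability $\alpha^2$. The loser is supported if both are below $\beta$, which has probability $\beta^2\ge\alpha^2$.

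In every case, the probability of waste is at least $\alpha^2-2\eta$.

*Step 4: breaking two pairs at once.* We show that the probability of waste is at least $2\alpha^2-8\eta$. Except with probability $8\eta$, both compared items are outside the band. The comparison is then wasted if they are on opposite sides of $\beta$. It is also wasted if they are on the same side and the one farther from $\beta$ is already supported. There are three cases.

- *A winner and a loser* are on opposite sides with probability at least $(1-\beta^2)(1-\alpha^2)\ge3\alpha^2\cdot\frac34\ge2\alpha^2$.
- *Two winners* are on opposite sides with probability $2\beta^2(1-\beta^2)\ge2\alpha^2(1-\alpha^2)$. The probability that both exceed $\beta$, and that the partner of the higher one does too, is
$$2\int_\beta^12(u-\beta)(u^2-\beta^2)\,du=\alpha^4+\tfrac83\beta\alpha^3\ge2\alpha^4.$$
The two probabilities sum to at least $2\alpha^2$.
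- For *two losers*, the mirror-image events have total probability $2\alpha^2(1-\alpha^2)+\beta^4+\frac83\alpha\beta^3\ge2\alpha^2$.

*Step 5: summing.* The preceding history determines whether a comparison is a fresh pair and how many pairs it breaks. No fresh pair breaks another. Every pair still intact at time $t$ contains an item counted by $Z$, so at least $P_t-Z$ pairs are broken. Since $P_t\le N/2$, Steps 2–4 give an expected waste of at least

$$(2\alpha\beta+\alpha^2)EP_t-\alpha^2EZ-3\eta N.$$

Now $2\alpha\beta+\alpha^2=\alpha(2-\alpha)$, and Step 1 gives $(1+\alpha^2)EZ\le5\eta N$. This proves (6). ∎

The coefficient $a(2-a)$ is best possible for every $\alpha$. For $\alpha\le1/2$, Algorithm 1 with a pivot for the fraction $\alpha$ spends $2+\alpha(2-\alpha)$ comparisons per pair on average. The case $\alpha>1/2$ is its mirror image.

### 3.5 The Optimal Slowdown

**Theorem 3.5.** *For every continuous $F$ with finite mean and every $\alpha$,*

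$$\rho^*\ge\frac{1+s\kappa}{1+s}>1,\qquad\text{where } s=a^2(2-a).$$

**Proof.** With budget $aN$, one can compare $aN$ disjoint pairs, select the winners, and fill any remaining places with uncompared items. This collects expected quality $\kappa g_0aN$.

An algorithm with slowdown $\rho$ must collect as much, up to $o(N)$, by time $t=\lfloor\rho aN\rfloor$. By (4), $EP_t\ge(\kappa-\rho)aN-o(N)$. Since $L^*(1)=0$, its loss must also vanish at time $\lfloor\rho N\rfloor$. Theorem 3.4 gives $\rho\ge1+s(\kappa-\rho)$, which rearranges to the claim. ∎

**Theorem 3.6.** *Let $\alpha=1/2$ and let $F$ have a symmetric log-concave density.*

*(i) If $L_A(1+w)=0$ for some $w\ge0$, then for all $c>0$,*

$$L_A(c)\ge1-c-(\kappa-1)\min\{c,\ 4w/3\}.$$

*For $w\le3/8$, PairPivot($4w/3$) satisfies the hypothesis and attains equality for all $c\le1-4w/3$.*

*(ii) The price of partial results is*

$$\rho^*=\frac{11\kappa-8}{8\kappa-5},$$

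*and PairPivot attains it with $p=4(\kappa-1)/(8\kappa-5)$.*

**Proof.** (i) Theorem 3.4 gives $EP_t\le\frac43wN+o(N)$ for all $t\le(1+w)N$. Substituting $R\le t$ and $M\le\min(t,P_t)$ into (5) proves the bound for $c\le1+w$. For larger $c$ its right side is negative. Equality follows from Theorem 3.3.

(ii) An algorithm with slowdown $\rho$ has $L_A(\rho)=0$ and $L_A(\rho/2)\le1-\kappa/2$. Part (i) gives

$$\frac\kappa2\le\frac\rho2+\frac43(\kappa-1)(\rho-1),$$

which is equivalent to $\rho\ge(11\kappa-8)/(8\kappa-5)$.

Conversely, for the stated $p$, let $\rho=1+3p/4=(11\kappa-8)/(8\kappa-5)$. Since $\kappa<2$, we have $p<4/11$, so $p\le\rho/2\le1-p$. By Theorem 3.3, $L_p(\rho c)=L^*(c)$ at $c=0$, at $c=1/2$, and for all $c\ge1$. The function $L_p$ is convex, while $L^*$ is linear on $[0,1/2]$ and on $[1/2,1]$. Hence $L_p(\rho c)\le L^*(c)$ everywhere. ∎

Taking $c=1/2$ in part (i) shows that an algorithm that is optimal after $N/2$ comparisons needs $11N/8-o(N)$ comparisons to reach vanishing loss.

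### 3.6 Gaussian Qualities with Any Ratio K/N

A group of *type* $(n,k)$ has $n$ items, of which the best $k$ are selected. Call the types $(1,0),(1,1),(2,1),(3,1),(3,2)$ *small*. Each can be processed with $n-1$ comparisons. For standard Gaussian qualities, $S(2,1)=1/\sqrt\pi$ and $S(3,1)=S(3,2)=3/(2\sqrt\pi)$.

Let $V(\alpha,c)$ be the maximum of $\sum x_{nk}S(n,k)+yH(b)$ over $x_{nk},y\ge0$ and $b\in[0,1]$, subject to

$$\sum nx_{nk}+y=1,\qquad\sum kx_{nk}+yb=\alpha,\qquad\sum(n-1)x_{nk}+y\le c.$$

All sums range over the small types.

**Theorem 3.7.** *For standard Gaussian qualities, every $\alpha$ and every $c>0$, we have $L^*(c)=1-V(\alpha,c)/H(\alpha)$.*

**Proof.** To attain this loss, process $x_{nk}N$ groups of each small type, and compare $yN$ items with a pivot for the fraction $b$.

For the lower bound, define $D_\theta(n,k)=ng(\theta)+k\theta-S(n,k)$. We use the following claim.

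*Claim. For every $\theta$ and every type $(n,k)$, some small type $(n',k')$ has $n'\le n$ and $D_\theta(n',k')\le D_\theta(n,k)$.*

The function $V$ is concave, and it is nondecreasing in $c$. Take a supporting plane $V(\alpha',c')\le\xi+\theta\alpha'+\lambda c'$, with $\lambda\ge0$ and equality at $(\alpha,c)$. Solutions that use only the pivot show that $\sigma:=\xi+\lambda-g(\theta)\ge0$. Solutions that use only one small type show that, for this type,

$$S(n,k)\le n\xi+k\theta+(n-1)\lambda.\tag{7}$$

Inequality (7) is equivalent to $\lambda\le D_\theta(n,k)+n\sigma$, so the claim extends it to all types. Summing (7) over components and using Lemma 3.1 gives

$$E\,\mathrm{val}(U_t)\le N\xi+K\theta+\lambda t\le NV(\alpha,c)\qquad\text{for }t\le cN.$$

It remains to prove the claim. Since $D_\theta(n,k)=D_{-\theta}(n,n-k)$ and $D_\theta(n,0)=nD_\theta(1,0)\ge D_\theta(1,0)$, we may assume $n\ge4$ and $1\le k\le n/2$.

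Put $z_b=\Phi^{-1}(1-b)$ and $\gamma=\sqrt{\pi/2}$. Then $H(b)=\varphi(z_b)$, $H'(b)=z_b$, and $H''=-1/H\le-2\gamma$. By (2), for every $b\in(0,1)$,

$$S(n,k)\le nH(b)+z_b(k-nb)-\gamma n\,E(Y-b)^2,\tag{8}$$

where $EY=k/n$ and $EY^2=k(k+1)/(n(n+1))$. We also use $H(2/5)>0.3863$ and three values from the tables of normal order statistics [10]:

$$S(4,2)<1.3265,\qquad S(5,2)<1.6581,\qquad S(6,2)<1.9091.$$

*Case 1: $n\ge3k$.* Let $b=k/(n-1)$. Since $g(\theta)\ge H(b)-\theta b$,

$$D_\theta(n,k)-D_\theta(1,0)\ge(n-1)H(b)-S(n,k).$$

For $(6,2)$, the right side is positive by the values above. For the other types, (8) shows that it is nonnegative provided

$$\gamma\,\frac{n-1-(n-3)b}{n+1}\ge\frac{H(b)}b-z_b.$$

The last expression equals $E[r-z_b\mid r>z_b]$, which increases with $b$ by log-concavity [1].

- If $n\ge3k+1$, then $b\le1/3$. The left side is at least $8\gamma/15>0.668$, and the right side is below $0.661$.
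- If $n=3k\ge9$, then $b\le3/8$. The left side is at least $23\gamma/40>0.720$, and the right side is below $0.693$.

*Case 2: $2k\le n\le3k-1$.* Taking $b=k/n$ in (8) gives

$$D_\theta(n,k)\ge nH(k/n)-S(n,k)\ge\gamma\,\frac{k(n-k)}{n(n+1)}.$$

For $k\ge3$, this is at least $5\gamma/24>0.261$. Indeed, $24k(n-k)-5n(n+1)$ is concave in $n$ and nonnegative at both ends of the range. For $(4,2)$ and $(5,2)$, the tabulated values give $nH(k/n)-S(n,k)>0.269$.

Finally, some small type always has $D_\theta<0.261$. By symmetry take $\theta\ge0$. We have $g(0)<0.39895$, $g(0.26)<0.28236$ and $g(0.4)<0.23044$. Since $D_\theta$ is convex in $\theta$, checking endpoints shows that $(2,1)$ works on $[0,0.26]$ and $(3,1)$ works on $[0.26,0.4]$. Since $g$ decreases, $(1,0)$ works for $\theta\ge0.4$. ∎

### 3.7 Inaccurate Crowds

Now let each answer be correct independently with probability $q\in(1/2,1)$. Define $L_q^*$ and $\rho_q^*$ as before.

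**Theorem 3.8.** *(i) For symmetric log-concave qualities and $c\le a$,*

$$L_q^*(c)=1-(2q-1)\,\kappa g_0c/H(\alpha).$$

*(ii) For every $F$ and $\alpha$, $\liminf_{q\to1}\rho_q^*\ge(1+s\kappa)/(1+s)$, with $s$ as in Theorem 3.5. Under the hypotheses of Theorem 3.6, $\liminf_{q\to1}\rho_q^*\ge(11\kappa-8)/(8\kappa-5)$.*

**Proof.** (i) Disjoint pairs attain this loss. For the lower bound, simulate each answer by asking a truthful crowd with probability $2q-1$ and tossing a fair coin otherwise. Apply (5) to the graph of truthful comparisons, for which $M\le R$ and $ER\le(2q-1)t$.

(ii) The lower bounds on $\rho^*$ used only two benchmarks: disjoint pairs at $c=a$, and a pivot at $c=1$. Run both with the inaccurate crowd, sorting the pivot's sample by majorities of $\lceil\log^2N\rceil$ answers. Wrong answers alter an expected $O((1-q)N)+o(N)$ members of the selection. By (1), the two losses increase by at most some $\epsilon(q)>0$ that tends to 0 as $q\to1$.

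An algorithm for the inaccurate crowd is also a randomized algorithm for the truthful one, since it can flip the answers itself. So (4), (5) and Theorem 3.4 apply to it. The inequalities in the proofs of Theorems 3.5 and 3.6 then hold with errors $O(\epsilon(q)+\delta(2\epsilon(q)))$, which vanish as $q\to1$. ∎

## 4 EVALUATION

Our evaluation is analytical, with $K=N/2$ and a truthful crowd. Table 1 lists the price of partial results for three distributions.

**Table 1: Optimal slowdown**

| Qualities | $\kappa$ | $\rho^*$ |
|---|---|---|
| Uniform | $4/3$ | $20/17\approx1.176$ |
| Gaussian | $\sqrt2$ | $\approx1.197$ |
| Laplace | $3/2$ | $17/14\approx1.214$ |

BetaTopK makes its first $N$ comparisons in order around a random cycle. After $cN\le N$ of them, about $cN/3$ items have two wins, and their mean quality is $S(3,1)=\frac32\kappa g_0$. Its retrieval rule selects these items. With random tie-breaking and symmetric qualities, the remaining places contribute $o(N)$.

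The loss of BetaTopK is therefore $1-\kappa c/2$ for $c\le1$, and its slowdown is at least 2 for each distribution in Table 1. Table 2 compares the algorithms.

**Table 2: Limiting loss for Gaussian qualities, by number of comparisons**

| Algorithm | $N/4$ | $N/2$ | $3N/4$ | $N$ | Loss vanishes at |
|---|---|---|---|---|---|
| Fixed-budget optimum | 0.646 | 0.293 | 0.146 | 0 | $N$ |
| PairPivot(0) | 0.750 | 0.500 | 0.250 | 0 | $N$ |
| PairPivot(0.2624) | 0.646 | 0.391 | 0.150 | 0.066 | $1.197N$ |
| PairPivot(1/2) | 0.646 | 0.293 | 0.209 | 0.126 | $1.375N$ |
| BetaTopK | 0.823 | 0.646 | 0.470 | 0.293 | not computed |

## 5 CONCLUSION

With independent qualities, a fixed ratio $K/N$ and a truthful crowd, no algorithm has both the best partial results and the earliest finish. For $K=N/2$ and symmetric log-concave qualities, we determined the best possible slowdown. In the Gaussian case, the slowdown of BetaTopK, which is at least 2, can be reduced to about 1.197 and no further.

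We have not determined $\rho^*$ for $K\ne N/2$, or $\rho_q^*$ for a fixed $q<1$. In particular, we do not know whether the price exceeds 1 at every accuracy. Our proofs also do not cover errors that depend on the difference in quality, such as the perception noise simulated in [11].
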